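# Asymptotically Optimal Threshold Source Coding for Many Wiener Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**—A sample taken when a Wiener process hits a known threshold can be decoded exactly from its time stamp. We determine how much this can achieve when a large number $d$ of independent Wiener processes share a channel that carries one bit per unit time. We allow every scheme that attaches to each codeword a threshold on one linear combination of the processes, and samples at the first hit. The combinations, thresholds and prefix code may change after each delivery, and the estimator is arbitrary. For a fixed sampling rate limit $f\le1$, the optimal mean squared error (MSE) per process is
$$\frac{2K-1}{2fK^2}\,d+O\big(\sqrt{d\ln d}\big),\qquad\text{where } K>1 \text{ solves } K-1-\ln K=\frac{2\ln2}{f}.$$
The matching scheme lets several codewords share a monotone threshold that sweeps the real line in finite time. It has no quantization error, and it spends all of its bits on naming the combinations to be sampled.

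## I. Introduction

The Wiener process is the basic test case for real-time remote estimation. Its optimal sampling policy over a delay channel is found in [1], under the assumption that a packet holds a real number. Liyanaarachchi, Cosandal and Ulukus [2] remove this assumption with monotone function thresholds. Their sampler waits for the process to meet one of four known curves and sends a codeword that names the curve. The monitor then reads the exact sample from the time stamp. Over a channel that carries one bit per unit time, their best design has one-bit codewords and an MSE that tends to $3/2$.

In that design, a single bit delivers a real number. It is natural to ask how far this can be pushed with more thresholds, a direction left open in [2], or with better codes and estimators. One process leaves little room for improvement, since the delay alone forces an MSE of at least $1$. The question has more content when $d$ processes share the channel, because information then becomes the bottleneck. For a standard $d$-dimensional Wiener process $W_t$ with estimate $\hat W_t$, we study the MSE per process,
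$$\Delta=\limsup_{T\to\infty}\frac1{dT}\,\mathbb E\left[\int_0^T\|W_t-\hat W_t\|^2\,dt\right].\tag{1}$$
Serving the processes in turn with the one-bit design of [2] gives $\Delta\to1+d/2$ as the threshold slope grows.

The usual rate-distortion argument does not limit further progress, since an exact time stamp carries infinite mutual information. Counting linear measurements does not suffice either. Codewords make the posterior non-Gaussian, and one exact linear measurement of a non-Gaussian vector can reveal the whole vector. We handle both difficulties with a potential that combines the posterior covariance with the distance of the posterior from a Gaussian.

Our contributions are the following: (i) We prove a non-asymptotic lower bound on $\Delta$ for all first-hit schemes in which each threshold depends on at most $r$ linear combinations of the processes. (ii) For fixed $r$ and a fixed sampling rate limit, we construct a scheme that meets this bound up to $O(\sqrt{d\ln d})$ as $d\to\infty$, using codewords that share a threshold. (iii) For $r=1$ and no rate limit, we conclude that the leading term $0.5\,d$ can be lowered to $0.2341\ldots d$ within this class, and no further.

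## II. Related Work

The work in [3] finds the optimal causal code for one Wiener process when bits are delivered without delay. Periodic one-bit quantization is studied in [4]. The value of timing under delay is studied for stabilization in [5], and [6] gives rate bounds for event-based encoders with finite time resolution. Sampling of vector Wiener processes [7] and scheduling of several Gauss–Markov processes [8] have been studied with real-valued packets. If timing is not used, the relevant limit is the sequential distortion-rate function [9]. At one bit per unit time, its leading term is $d/(2\ln2)$ per process.

We borrow two ideas. Choosing the best subspace from a random list is standard in limited-feedback communication [10], and removing the largest projection of a residual is the principle of matching pursuit [11]. Our construction uses this selection step. Our lower bound uses the fact that a Gaussian law stays Gaussian under adaptive linear measurements, which is standard in average-case complexity [12].

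The nearest earlier work is [2], which supplies the channel model and the exact decoding of a sample from a monotone threshold. It optimizes one family of schemes for one process. We optimize over all threshold schemes for many processes. We are not aware of an earlier matching converse in this setting.

## III. Threshold Schemes

Let $(\mathcal F_t)$ be the filtration of $W$, with $W_0=0$. Sample $n$ is taken at time $S_n$ and encoded into a binary word of length $L_n\ge1$. The word is delivered at $D_n=S_n+L_n$, so the monitor also learns $S_n$. We set $D_0=0$. The *record* is the list of delivered words and their sampling times.

A *threshold scheme of rank $r$* works as follows. At time $D_n$, both terminals compute from the record:

- a finite prefix code $\mathcal C$, of any size;
- for each word $w\in\mathcal C$, a matrix $V_w\in\mathbb R^{d\times r}$ and a closed set $\Gamma_w\subset[0,\infty)\times\mathbb R^r$, which form the threshold of $w$.

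The next sample is taken at
$$S_{n+1}=\inf\{t\ge D_n:\ (t,V_w^{\mathsf T}W_t)\in\Gamma_w\text{ for some }w\in\mathcal C\}.\tag{2}$$
The sampler sends a word whose threshold is hit at that time. If there are several, it may choose among them using the whole past of $W$. In particular, words may share a threshold, and the choice among them then carries data.

The estimate $\hat W_t$ is any function of $t$ and the record at time $t$, so it may exploit silence. All rules are assumed measurable. If $N(T)$ counts the samples up to time $T$, we require
$$\limsup_{T\to\infty}\frac{\mathbb E[N(T)]}T\le f_{max}.$$
Samples are at least one time unit apart, so the effective limit is $f=\min\{f_{max},1\}$. Let $\Delta^*(d,r,f)$ be the infimum of (1) over these schemes.

The scheme of [2], with integer code lengths, is the case $d=r=1$ with four words, where the sets $\Gamma_w$ are the graphs of two constant and two monotone functions.

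**Remark 1** The matrices $V_w$ may depend on the record in any way, but they stay fixed between deliveries. There is no bound on the number, slope or roughness of the thresholds.

## IV. Main Results

Entropy $H$ and relative entropy $\mathrm{KL}$ are in nats, and Gaussian laws may be degenerate. Let $\kappa(x)=x-1-\ln x$. For $\nu>0$, define $K=K(\nu)>1$ and $c(\nu)$ by
$$\kappa(K)=\frac{2\ln2}{\nu},\qquad c(\nu)=\frac{2K-1}{2\nu K^2}.\tag{3}$$
Put $\gamma=2-1/K$, and define $u$ on $[0,\infty)$ by $u(0)=0$ and
$$u'(p)=\begin{cases}\gamma-p,&0\le p\le1,\\ 1/p-1/K,&1\le p\le K,\\ 0,&p\ge K.\end{cases}\tag{4}$$
The maximum of $u$ is $\bar u=\frac12+\ln K$. For a law $\pi$ on $\mathbb R^d$ with mean $a$ and covariance $P$, define the potential
$$\Psi(\pi)=\operatorname{tr}u(P)-2\,\mathrm{KL}\big(\pi\,\|\,\mathcal N(a,P)\big).\tag{5}$$

Our first result bounds the combined effect on $\Psi$ of noise, a discrete message and exact linear measurements. It is proved in Appendix A.

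**Lemma 1** *Let $X$ have law $\pi$ and covariance $P$, with $\Psi(\pi)>-\infty$. Let $Z\sim\mathcal N(0,\eta I)$ be independent of $X$, with $\eta>0$. Let $M$ be a discrete random variable of finite entropy, which may depend on $(X,Z)$. Suppose that $n(M)$ observations $O_j=(v_j^{\mathsf T}X,v_j^{\mathsf T}Z)$ are made, where each $v_j$ is a function of $M,O_1,\dots,O_{j-1}$. If $\pi'$ is the conditional law of $X+Z$ given $M$ and the observations, then*
$$\mathbb E[\Psi(\pi')]\ge\Psi(\pi)+\eta(\gamma d-\operatorname{tr}P)-\frac{d\eta^2}2-2H(M)-(\bar u+8K^2\eta)\,\mathbb E[n(M)].\tag{6}$$

The record of a threshold scheme can be rebuilt from messages and observations of this kind, together with independent side information. This gives the lower bound, which is proved in Appendix B.

**Theorem 1** *For all $d$, $r$ and $f$, every $\nu\ge rf$ and every integer $h\ge1$, with $K=K(\nu)$,*
$$\Delta^*(d,r,f)\ge c(\nu)\,d-(8K+2)h-\frac{2+4\ln(1+h)}{\nu^2K^2h}\,d.\tag{7}$$

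The next theorem shows that the leading term is exact. The scheme is described in Section V and analyzed in Appendix D.

**Theorem 2** *For fixed $r\ge1$ and $f\in(0,1]$, as $d\to\infty$,*
$$\Delta^*(d,r,f)=c(rf)\,d+O\big(\sqrt{d\ln d}\big).\tag{8}$$
*For $r=1$, this MSE is achieved by a deterministic scheme that decodes every sample exactly. All words available for a given sample share one monotone threshold, which runs from $-\infty$ to $+\infty$ in finite time.*

**Remark 2** For $r=1$, Theorem 2 gives the value of a time stamp in bits. Define $\omega$ by $c(f)=1/\big(2(1+f\omega)\ln2\big)$. Then, the optimal MSE has the same leading term as the sequential distortion-rate function at $1+f\omega$ bits per unit time. From (3),
$$\omega=\frac1{\ln2}\left(\frac{\ln K}2+\frac34+\frac1{8K-4}\right).\tag{9}$$
Thus, for large $d$, an exactly decoded real number is worth about $2.08$ bits at $f=1$. As $f\to0$, the value (9) is $\frac12\log_2(1/f)+O(1)$.

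**Remark 3** For fixed $f$, keeping the MSE bounded as $d$ grows requires a rank of order $d$. Indeed, take $h=1$ and $\nu=\max\{20,rf\}$ in (7). Then $K<2$, and
$$\Delta^*(d,r,f)\ge\frac{d}{16\max\{20,rf\}}-18.$$
Rank $d$ does suffice. Using Lemma 2 below with $V=I$, $\delta=1$ and a one-bit word, once every $1+1/f$ time units, gives $\Delta^*(d,d,f)\le4+1/f$.

**Remark 4** The bound (7) is informative only for large $d$. It says nothing new about a single process.

## V. Optimal Source Codes

The scheme uses its bits to name a subspace on which the current error is unusually large. It then uses time stamps to remove that error. We need two lemmas, both proved in Appendix C. The first delivers a sample within a prescribed window.

**Lemma 2** *Fix $t_0\ge0$ and $\delta>0$, and let $V\in\mathbb R^{d\times r}$ be $\mathcal F_{t_0}$-measurable with orthonormal columns. There are a closed set $\Gamma\subset[t_0,t_0+\delta]\times\mathbb R^r$ and a function $g$ such that $(t,V^{\mathsf T}W_t)$ always hits $\Gamma$, and the first hitting time $S$ satisfies*
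$$\mathbb E\|V^{\mathsf T}W_S-g(S)\|^2\le1.$$
*For $r=1$, $\Gamma$ can be the graph of an increasing function $g$ on $(t_0,t_0+\delta)$, and the error is zero.*

The second lemma says that $1/\nu$ bits per dimension can select a subspace holding about $K$ times its proportional share of the error. We write $\Pi_{\mathcal A}$ for the orthogonal projection onto $\mathcal A$.

**Lemma 3** *Fix $\nu>0$. Let $s$ be sufficiently large, $m>s$ and $B=\lceil s/\nu\rceil$. There is $\rho\in(0,1]$ with*
$$\frac1\rho\le\frac m{Ks}\left(1+\frac{C\ln s}s\right)+C,\tag{10}$$
*where $C$ depends only on $\nu$, such that the following holds. For every square-integrable random vector $\xi\in\mathbb R^m$, some fixed list of $2^B$ subspaces $\mathcal A_i$ of dimension $s$ satisfies*
$$\mathbb E\Big[\max_i\|\Pi_{\mathcal A_i}\xi\|^2\Big]\ge\rho\,\mathbb E\|\xi\|^2.$$

Now, let $\nu=rf$, and let $s$ be the least multiple of $r$ that exceeds $\sqrt{d\ln d}$. Set
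$$B=\Big\lceil\frac s\nu\Big\rceil,\qquad h=B+1,\qquad q=\Big\lfloor\frac d{Ks}\Big\rfloor,\qquad m=d-(q+1)s.\tag{11}$$
For large $d$, we have $q\ge1$ and $m>s$.

Time is divided into rounds of length $h$. A round contains $s/r$ packets with fixed positive lengths that sum to $B$, which is possible since $f\le1$. Each packet has a sampling window of length $r/s$, followed by time reserved for its bits. The sampling rate is $s/(rh)\le f$.

At the start of a round, both terminals know an orthogonal decomposition
$$\mathbb R^d=\mathcal P\oplus\mathcal A\oplus\mathcal R_1\oplus\dots\oplus\mathcal R_q,$$
with an orthonormal basis of each part. The *pool* $\mathcal P$ has dimension $m$. The *active* subspace $\mathcal A$ and the *resting* subspaces $\mathcal R_j$ have dimension $s$. The initial decomposition is arbitrary, and $\hat W_0=0$. Round $k\ge0$ has three steps.

1. *Selection.* The sampler computes $e_k=W_{kh}-\hat W_{kh}$. From a list of $2^B$ subspaces of $\mathcal P$, it picks the subspace $\mathcal A^+$ on which $e_k$ has the largest projection. The list comes from Lemma 3, applied to the coordinates of $\Pi_{\mathcal P}e_k$ in the basis of $\mathcal P$. The law of these coordinates is fixed by the design of the earlier rounds, so the list is agreed in advance.

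2. *Sampling.* The basis of $\mathcal A$ is split into groups of $r$ vectors, one group per packet. For a packet of length $L$, all $2^L$ words share the threshold that Lemma 2 gives for its group and window. The words sent in the round spell out the index of $\mathcal A^+$.

3. *Update.* The estimate is held during the round. At its end, the monitor replaces the coordinates of $\hat W$ in $\mathcal A$ with the decoded samples. The new pool is $(\mathcal P\ominus\mathcal A^+)\oplus\mathcal R_q$, the new active subspace is $\mathcal A^+$, and the new resting subspaces are $\mathcal A,\mathcal R_1,\dots,\mathcal R_{q-1}$.

A subspace that has just been sampled has little error. Letting it rest keeps the pool small, which makes the selection more effective.

## VI. Numerical Results

Table I evaluates (3) and (9) for $r=1$. The entries are values of the formulas, and no simulation is involved. The benchmark serves the processes in turn at rate $f$, using the one-bit design of [2] with steep thresholds. Its MSE has leading coefficient $1/(2f)$.

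**Table I.** Coefficient of $d$ in the MSE, and the value of a time stamp.

| $f$ | $K$ | Round robin | Optimum $c(f)$ | $\omega$ (bits) |
|---|---|---|---|---|
| 1 | 3.693 | 0.5 | 0.2341 | 2.08 |
| 0.5 | 5.472 | 1 | 0.3321 | 2.34 |
| 0.2 | 10.260 | 2.5 | 0.4636 | 2.78 |
| 0.1 | 17.739 | 5 | 0.5478 | 3.17 |

At $f=1$, the best possible asymptotic gain over round robin is a factor of about $2.14$. As $f\to0$, $c(f)$ tends to $1/(2\ln2)\approx0.7213$, the coefficient for coding without timing.

## VII. Conclusion

We found the leading term of the optimal MSE of fixed-rank threshold schemes as the number of Wiener processes grows. In rank one, monotone thresholds with no quantization error attain it, when the codewords are used to choose what is sampled. The lower bound also covers schemes in which no two words share a threshold. Our construction is not of that kind, and we do not know the exact constant for that smaller class.

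## Appendix A: Proof of Lemma 1

We use two standard matrix facts [13], with eigenvalues in decreasing order.

- If $0\preceq A'\preceq A$ and $A-A'$ has rank at most $n$, then $\lambda_{i+n}(A)\le\lambda_i(A')\le\lambda_i(A)$.
- If $A$ and $A'$ are positive definite, then $\operatorname{tr}(A^{-1}A')\ge\sum_i\lambda_i(A')/\lambda_i(A)$.

**Scalar functions.** By (4), $u$ is nondecreasing and concave, $u'\le2$, and $u'$ is $1$-Lipschitz. Also, $p+u'(p)\ge\gamma$ for all $p$, because $x+1/x\ge2$ for $x>0$. Hence,
$$\operatorname{tr}u(P+\eta I)\ge\operatorname{tr}u(P)+\eta(\gamma d-\operatorname{tr}P)-d\eta^2/2.\tag{12}$$

For $p>0$, define $\sigma(p)$ by $1/\sigma(p)=1/p-u'(p)$. On the three ranges in (4), $\sigma(p)$ equals $p/(1-\gamma p+p^2)$, $K$ and $p$, respectively. Thus, $\sigma$ is continuous and nondecreasing. Since $u'\ge0$ and $1-\gamma p+p^2\ge1-\gamma^2/4\ge1/(2K)$, we have
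$$p\le\sigma(p)\le2Kp.\tag{13}$$

Next, define
$$\varphi(y)=\inf_{x>0}\{u(xy)+\kappa(x)\},\qquad y\ge0.$$
This function is nondecreasing and concave, with $0\le\varphi(y)\le u(y)\le\min\{2y,\bar u\}$. Therefore, it is $2$-Lipschitz. For $p,y>0$,
$$u(p)\ge\varphi(y)-\kappa(p/y),\qquad\text{with equality if }y=\sigma(p).\tag{14}$$
The inequality is the definition of $\varphi$. For the equality, note that the derivative of $u(p)+\kappa(p/y)$ in $p$ is $1/y-1/\sigma(p)$, which is nondecreasing.

**Comparison with a Gaussian.** For every square-integrable law $\tilde\pi$ and every Gaussian law $\mathcal N(b,\Sigma)$, we claim that
$$\Psi(\tilde\pi)\ge\operatorname{tr}\varphi(\Sigma)-2\,\mathrm{KL}\big(\tilde\pi\,\|\,\mathcal N(b,\Sigma)\big).\tag{15}$$
We may assume that the divergence is finite. Then $\tilde\pi$ has a density on $b+\operatorname{range}\Sigma$, so its covariance $\tilde P$ has the same range as $\Sigma$. Let $\tilde a$ be its mean. Let $p_i$ and $y_i$ be the ordered nonzero eigenvalues of $\tilde P$ and $\Sigma$. Gaussian log-densities are quadratic, so
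$$\begin{aligned}\mathrm{KL}(\tilde\pi\|\mathcal N(b,\Sigma))&=\mathrm{KL}(\tilde\pi\|\mathcal N(\tilde a,\tilde P))+\mathrm{KL}(\mathcal N(\tilde a,\tilde P)\|\mathcal N(b,\Sigma))\\&\ge\mathrm{KL}(\tilde\pi\|\mathcal N(\tilde a,\tilde P))+\tfrac12\sum_i\kappa(p_i/y_i).\end{aligned}$$
The last step uses the trace inequality. Now, (14) and $u(0)=\varphi(0)=0$ give (15).

**The reference law.** A shift of $X$ changes the observations by known amounts, so assume $\mathbb E[X]=0$. Put
$$Y=X+Z,\qquad P_+=P+\eta I,\qquad\Sigma=\sigma(P_+).$$
Let $\bar\pi$ be the law of $(Y,Z)$, and let $Q_0$ be the law this pair would have if $X$ were $\mathcal N(0,P)$. Then $\mathrm{KL}(\bar\pi\|Q_0)=\mathrm{KL}(\pi\|\mathcal N(0,P))$. Under $Q_0$, we have $Y\sim\mathcal N(0,P_+)$ and
$$Z\mid Y\sim\mathcal N\big(\eta P_+^{-1}Y,\ \eta I-\eta^2P_+^{-1}\big).\tag{16}$$

Let $Q$ be the Gaussian law with $Y\sim\mathcal N(0,\Sigma)$ and the same conditional law (16). The ratio $dQ_0/dQ$ is the ratio of the two densities of $Y$. Under $\bar\pi$, $Y$ has mean zero and covariance $P_+$. Hence, with $p_i$ now denoting the eigenvalues of $P_+$,
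$$\mathrm{KL}(\bar\pi\|Q)=\mathrm{KL}(\pi\|\mathcal N(0,P))+\tfrac12\sum_i\kappa\big(p_i/\sigma(p_i)\big).$$
The equality case of (14), followed by (12), gives
$$\operatorname{tr}\varphi(\Sigma)-2\,\mathrm{KL}(\bar\pi\|Q)\ge\Psi(\pi)+\eta(\gamma d-\operatorname{tr}P)-d\eta^2/2.\tag{17}$$

**Conditioning.** Let $\bar\pi_M$ be the law of $(Y,Z)$ given $M$. Then,
$$\mathbb E[\mathrm{KL}(\bar\pi_M\|Q)]=\mathrm{KL}(\bar\pi\|Q)+I(M;Y,Z)\le\mathrm{KL}(\bar\pi\|Q)+H(M).$$

Fix a value of $M$. The observation rule is then a fixed function of $(Y,Z)$, and we can also run it under $Q$. Each direction is determined by the earlier observations. By induction, $Q$ conditioned on the observations is the Gaussian law obtained by treating the realized directions as fixed.

Let $\mathcal N(b',\Sigma')$ be the $Y$-marginal of this conditional law, evaluated at the actual message and observations. We apply the chain rule for relative entropy, drop the divergence between the two laws of the observations, and discard $Z$. This gives
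$$\mathbb E\big[\mathrm{KL}(\pi'\|\mathcal N(b',\Sigma'))\big]\le\mathrm{KL}(\bar\pi\|Q)+H(M).\tag{18}$$

**Loss of covariance.** Let the columns of $V$ be an orthonormal basis for the span of the realized directions. There are at most $n=n(M)$ columns. Since $X=Y-Z$, the matrix $\Sigma'$ is the covariance of $Y$ given $V^{\mathsf T}Z$ and $V^{\mathsf T}Y$ under $Q$, with $V$ held fixed.

First, condition only on $V^{\mathsf T}Z$, and call the resulting covariance $\Sigma_1\preceq\Sigma$. By (13) and (16),
$$\operatorname{Cov}_Q(Y,Z)=\eta\Sigma P_+^{-1},\qquad\operatorname{Cov}_Q(Z)=\eta I+\eta^2P_+^{-1}(\Sigma-P_+)P_+^{-1}\succeq\eta I.$$
The Gaussian conditioning formula and (13) then give
$$\operatorname{tr}(\Sigma-\Sigma_1)\le\eta^{-1}\|\eta\Sigma P_+^{-1}V\|_F^2\le4K^2\eta n.$$
No ordered eigenvalue increases and $\varphi$ is $2$-Lipschitz, so $\operatorname{tr}\varphi(\Sigma_1)\ge\operatorname{tr}\varphi(\Sigma)-8K^2\eta n$.

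Further conditioning on $V^{\mathsf T}Y$ subtracts a positive semidefinite matrix of rank at most $n$. By interlacing and $0\le\varphi\le\bar u$, this lowers $\operatorname{tr}\varphi$ by at most $\bar un$. Therefore,
$$\operatorname{tr}\varphi(\Sigma')\ge\operatorname{tr}\varphi(\Sigma)-(\bar u+8K^2\eta)\,n(M).\tag{19}$$

Finally, apply (15) to $\pi'$ and $\mathcal N(b',\Sigma')$, and take expectations. Using (18), (19) and (17) gives (6). ∎

## Appendix B: Proof of Theorem 1

Fix a scheme and a horizon $T=Jh$, where $J$ is an integer. Put
$$\theta=\frac d{\nu K},\qquad\eta=\frac h\theta,\qquad X_k=\frac{W_{kh}}{\sqrt\theta},\qquad Z_k=X_{k+1}-X_k.$$
Let $\beta_k$ be the bridge of $W$ over block $k$,
$$\beta_k(t)=W_{kh+t}-W_{kh}-\frac th\big(W_{(k+1)h}-W_{kh}\big),\qquad0\le t\le h.$$
Then $\mathcal F_{kh}$, $Z_k$ and $\beta_k$ are independent, and $Z_k\sim\mathcal N(0,\eta I)$.

**Messages.** Call a sample *retained* if it is delivered by time $T$. This is decided when the sample is taken, and the retained samples form an initial segment of all samples. Let $N_k\le h$ count the retained samples taken in $[kh,(k+1)h)$. Let $M_k$ consist of $N_k$ and the concatenation of their words, and let $\ell_k$ be the length of this string. Then $\sum_k\ell_k\le T$.

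A nonnegative integer variable with mean $x$ has entropy at most $1+\ln(1+x)$. Hence,
$$H(M_k)\le\ln(1+h)+1+\ln(1+\mathbb E[\ell_k])+\mathbb E[\ell_k]\ln2.$$
By concavity,
$$\frac1T\sum_{k<J}H(M_k)\le\ln2+\frac{1+2\ln(1+h)}h.\tag{20}$$

**Rebuilding the record.** We construct $\sigma$-fields $\mathcal G_k\subset\mathcal F_{kh}$ that determine the words and times of all retained samples taken before $kh$. Let $\mathcal G_0$ be trivial. Given $\mathcal G_k$, $\beta_k$ and $M_k$, repeat the following steps $N_k$ times.

1. The record rebuilt so far gives the last delivery time $D$ and the current code. Use this code to parse the next word $w$ from the string.
2. Observe $V_w^{\mathsf T}X_k$ and $V_w^{\mathsf T}Z_k$. Together with $\beta_k$, they give $V_w^{\mathsf T}W_t$ throughout the block.
3. Append $w$ to the record, with the first time $t\ge\max\{D,kh\}$ in the block at which $(t,V_w^{\mathsf T}W_t)\in\Gamma_w$.

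Step 3 returns the true sampling time. Indeed, by (2), that time is the first hit of $\Gamma_w$ from time $D$ onward, and it lies in the block. On inputs for which parsing fails or no hit occurs, we use a fixed matrix for the remaining observations. This defines the rule everywhere and does not affect actual runs.

Let $\mathcal G_{k+1}$ be generated by $\mathcal G_k$, $\beta_k$, $M_k$ and the observations. Given $(\mathcal G_k,\beta_k)$, the procedure has the form required in Lemma 1, with $n(M_k)=rN_k$.

**Summing over blocks.** Let $\pi_k$ be the law of $X_k$ given $\mathcal G_k$, and let $P_k$ be its covariance. Given $(\mathcal G_k,\beta_k)$, the vector $X_k$ still has law $\pi_k$, and $Z_k$ is an independent $\mathcal N(0,\eta I)$ vector. Conditioning does not increase entropy, so Lemma 1 gives
$$\begin{aligned}\mathbb E[\Psi(\pi_{k+1})]\ge{}&\mathbb E[\Psi(\pi_k)]+\eta\big(\gamma d-\mathbb E[\operatorname{tr}P_k]\big)-d\eta^2/2\\&-2H(M_k)-(\bar u+8K^2\eta)\,r\,\mathbb E[N_k].\end{aligned}$$
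We have $\Psi(\pi_0)=0$ and $\Psi\le\bar ud$. By induction, all of these expectations are finite, so the lemma applies at every step.

Sum over $k<J$ and multiply by $\theta^2/(dT)$. By (20) and the sampling rate constraint,
$$\liminf_{J\to\infty}\frac\theta{Jd}\sum_{k<J}\mathbb E[\operatorname{tr}P_k]\ge\theta\gamma-\frac h2-\frac{\theta^2}d\left(2\ln2+\nu\bar u+8K^2\eta\nu+\frac{2+4\ln(1+h)}h\right).\tag{21}$$
By (3), $2\ln2+\nu\bar u=\nu(K-\frac12)$. Thus,
$$\theta\gamma-\frac{\theta^2}d(2\ln2+\nu\bar u)=\theta\Big(1-\frac1{2K}\Big)=c(\nu)\,d.$$
Also, $\theta^2/d=d/(\nu^2K^2)$ and $8K^2\eta\nu\theta^2/d=8Kh$.

Finally, for $t\in[kh,(k+1)h)$, the estimate $\hat W_t$ is measurable with respect to both $\mathcal F_t$ and $\mathcal G_{k+1}$. Hence,
$$\mathbb E\|W_t-\hat W_t\|^2+dh\ge\mathbb E\|W_{(k+1)h}-\hat W_t\|^2\ge\theta\,\mathbb E[\operatorname{tr}P_{k+1}].$$
Since $P_0=0$, the MSE is at least the left side of (21) minus $h$. This proves (7). ∎

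## Appendix C: Proofs of Lemmas 2 and 3

**Lemma 2.** For $r=1$, take $g(t)=-\cot\big(\pi(t-t_0)/\delta\big)$ on $(t_0,t_0+\delta)$. Its graph is closed, and every continuous path meets it. At the first meeting, $V^{\mathsf T}W_S=g(S)$. This is the decoding rule of [2].

For $r\ge2$, cover the closed ball of radius $R$ in $\mathbb R^r$ by open balls of radius $1/2$, with centers $x_1,\dots,x_J$. Choose $\varepsilon\le\delta/(J+1)$. Let $\Gamma$ consist of the closure of the $j$th ball at time $t_0+j\varepsilon$, for each $j$, and all of $\mathbb R^r$ at time $t_0+(J+1)\varepsilon$. Decode $x_j$ at the $j$th time, and $0$ at the last time.

The squared error is at most $1/4$ unless the last time is reached. In that case, it is at most the integrable variable $U=\sup_{t\le t_0+\delta}\|W_t\|^2$. If $\|V^{\mathsf T}W_{t_0}\|\le R$, then by path continuity the last time is not reached once $\varepsilon$ is small. By dominated convergence, the upper limit of the mean squared error as $\varepsilon\to0$ is at most
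$$\tfrac14+\mathbb E\big[U\,\mathbb 1\{\|V^{\mathsf T}W_{t_0}\|>R\}\big].$$
It remains to take $R$ large and then $\varepsilon$ small. ∎

**Lemma 3.** Draw the $2^B$ subspaces independently and uniformly. By rotation invariance, the fractions of the squared norm of any fixed nonzero vector that they capture are independent copies of $A/(A+A')$. Here, $A\sim\chi^2_s$ and $A'\sim\chi^2_{m-s}$ are independent. Let $\rho$ be the expected maximum of these fractions. Averaging over $\xi$ shows that some fixed list has the stated property.

To prove (10), choose $y\in(1,K)$ with $\kappa(y)=\kappa(K)-4(\ln s)/s$. This is possible for large $s$, and $y=K-O((\ln s)/s)$ because $\kappa'(K)>0$.

By Stirling's formula, the density of $A$ on $[sy,sy+1]$ is at least $c_0s^{-1/2}e^{-s\kappa(y)/2}$, where $c_0>0$ depends only on $\nu$. Also, $\mathbb P(A'\le m)\ge1/2$, since the median of a chi-square variable is below its mean. Using (3),
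$$\mathbb P\left(\frac A{A+A'}\ge\frac{sy}{sy+m}\right)\ge\frac{c_0}2\,s^{3/2}\,2^{-s/\nu}.$$
Since $B\ge s/\nu$, it follows that
$$\rho\ge\Big(1-e^{-c_0s^{3/2}/2}\Big)\frac{sy}{sy+m},$$
which gives (10). ∎

## Appendix D: Proof of Theorem 2

The lower bound follows from Theorem 1 with $\nu=rf$ and $h=\lceil\sqrt{d\ln d}\,\rceil$.

For the upper bound, consider the scheme of Section V, with the parameters in (11). Let $p_k$, $a_k$ and $b_{j,k}$ be the expected squared norms of the projections of $e_k$ onto the subspaces $\mathcal P$, $\mathcal A$ and $\mathcal R_j$ of round $k$. All of them vanish at $k=0$. Let $z_k=\mathbb E\|\Pi_{\mathcal A^+}e_k\|^2$. By Lemma 3, $z_k\ge\rho p_k$.

All subspaces used in round $k$, including $\mathcal A^+$, are $\mathcal F_{kh}$-measurable. Hence, they are independent of the increments of $W$ in that round. The estimate changes only within $\mathcal A$. In each of the other subspaces, the expected squared error therefore grows by $h$ times the dimension.

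In $\mathcal A$, the error after the update consists of the decoding errors and the increments since the sampling times. These are orthogonal by the strong Markov property. By Lemma 2, $b_{1,k+1}\le s/r+sh\le2sh$. Since $b_{j+1,k+1}=b_{j,k}+sh$, we obtain
$$b_{j,k}\le(j+1)sh.$$
For the active subspace and the pool,
$$a_{k+1}=z_k+sh,\qquad p_{k+1}=p_k-z_k+b_{q,k}+mh\le p_k-z_k+dh.$$

The last inequality has two consequences. First, $z_k\ge\rho p_k$ gives $p_k\le dh/\rho$ by induction. Second, summing it gives $\sum_{k<J}z_k\le Jdh$, so the long-run average of $a_k$ is at most $2dh$.

Within a round, the expected squared error exceeds $\mathbb E\|e_k\|^2$ by at most $dh$. Adding these contributions and dividing by $d$,
$$\Delta\le\frac h\rho+\frac{sh\,q(q+3)}{2d}+3h.\tag{22}$$

By (11), we have $h=s/\nu+O(1)$, $q\le d/(Ks)$ and $m\le d(1-1/K)$. Substituting these and (10) into (22) gives
$$\Delta\le\frac d{\nu K}\Big(1-\frac1K\Big)+\frac d{2\nu K^2}+O\Big(s+\frac{d\ln s}s\Big)=c(\nu)\,d+O\big(\sqrt{d\ln d}\big).$$
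The scheme is deterministic. For $r=1$, the thresholds in the proof of Lemma 2 are monotone and are decoded without error. ∎
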